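# Optimal Approximation of Sparse Cross-Correlation Features and of the Largest Subdeterminant by a Nonquadratic Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how well $r$ cross-correlation features can be extracted efficiently when each of two linear networks may use only $s$ of its inputs. Under this constraint, minimizing the nonquadratic criterion (NQC) of Feng, Zhang, and Bao means finding the $s\times s$ submatrix whose $r$ leading singular values have the largest product. We give a grow-and-prune algorithm that comes within a factor $(512\sqrt s)^r$ of the optimum, for every matrix and all $r\le s$. Its iteration bound does not depend on the singular values. We then prove that the order $\sqrt s$ is optimal for every choice of $r$. Under the randomized gap exponential time hypothesis, no algorithm attains $(o(\sqrt s))^r$ in time polynomial in the matrix size, whatever its dependence on $s$. The case $s=r$ settles, under this hypothesis, the approximability in terms of $r$ of the largest $r\times r$ subdeterminant of a general matrix. The optimal factor is $(\Theta(r))^{r/2}$, whereas the previous lower and upper bounds were $2^{\Omega(r)}$ and $r^{O(r)}$.

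**Index Terms**—Cross-correlation features, hardness of approximation, maximum-volume submatrix, nonquadratic criterion (NQC), sparse SVD, subdeterminant maximization.

## I. INTRODUCTION

The singular value decomposition (SVD) of a cross-correlation matrix reveals the features that two data streams share, and a pair of coupled linear networks can learn it [2]. Feng, Zhang, and Bao [1] trained such a pair with a log-determinant criterion, the NQC. Its only local minima are global, and its learning rate can be chosen without knowing the singular values. The optimum weights, however, generally involve every input. When sensors are costly, or when features must be interpretable [3], each network should use only $s$ inputs to produce its $r$ outputs.

Both extremes of this problem are well known. For $r=1$ it is the sparse SVD, where thresholding gives a ratio $\sqrt s$ [4], [5]. For $s=r$ it asks for the largest $r\times r$ subdeterminant, which underlies cross approximation [6] and the determinant bound in discrepancy theory [7]. Nikolov [8] obtained a factor $2^{O(r)}$ for positive semidefinite matrices and for matrices with only $r$ rows, and raised the general case as an open problem. Anari and Vuong [9] obtained $r^{O(r)}$ in general by local search. Recent reductions to the semidefinite case apply when $r$ equals the rank [10]. On the negative side, a factor $2^{cr}$ is NP-hard to attain for some $c>0$ [11], [12]. To our knowledge, it has remained open whether a cross-correlation matrix can be handled as well as an autocorrelation matrix, that is, within $2^{O(r)}$.

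We close this gap, and the corresponding gap for all $r\le s$, with two results.

1) Minimizing the NQC on $2s$ inputs per stream, with simple rules for adding and deleting inputs, loses only a factor $O(\sqrt s)$ per feature (Theorems 3.1 and 4.1).
2) Under a standard complexity hypothesis, no efficient method loses only $o(\sqrt s)$ per feature (Theorem 5.1).

The second result starts from Manurangsi's theorem on dense subgraphs [13]. Its new ingredient is a sampling lemma: if all large subgraphs of a graph have low density, then all small subgraphs of a random sample have only linearly many edges.

## II. PRELIMINARIES

### A. Notations, Properties, and Facts

- $\sigma_j(B)$: $j$th largest singular value of $B$, taken as zero beyond the rank.
- $\mathrm{vol}_j(B)$: the product $\sigma_1(B)\cdots\sigma_j(B)$.
- $B[\mathcal I,\mathcal J]$: submatrix with rows $\mathcal I$ and columns $\mathcal J$.
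- $B[\mathcal I]$: submatrix with rows $\mathcal I$ and all columns.
- $\|B\|_F$: Frobenius norm.
- $I$, $e_i$: identity matrix and its $i$th column.

**Property 2.1 [14]:** If $B'$ is a submatrix of $B$, then $\sigma_j(B')\le\sigma_j(B)$ for every $j$.

**Property 2.2 [14]:** $\mathrm{vol}_j(XY)\le \mathrm{vol}_j(X)\,\mathrm{vol}_j(Y)$. If $X$ has $j$ columns, then $\mathrm{vol}_j(X)=\det(X^TX)^{1/2}$, which is at most the product of the column norms.

**Property 2.3:** $\mathrm{vol}_j(B)\le(\|B\|_F^2/j)^{j/2}$, by the arithmetic–geometric mean inequality.

**Fact 2.1:** For every $r$, one can construct an $r\times r$ matrix $H_r$ with entries in $\{0,\pm1\}$ and $|\det H_r|\ge(r/4)^{r/2}$.

*Proof:* Let $h$ be the largest power of two not exceeding $r$. Let $H_r$ be block diagonal, with the Sylvester–Hadamard matrix of order $h$ and the possibly empty matrix $H_{r-h}$ as blocks. By induction, convexity of $x\ln x$, and $h\ge r/2$,
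$$(\det H_r)^2\ge h^h(r-h)^{r-h}4^{h-r}\ge (r/2)^r2^{-r}.\qquad\blacksquare$$

We use two standard hypotheses, **both in their randomized form**.

- The *exponential time hypothesis* (ETH) [15] states that, for some $\epsilon>0$, no randomized algorithm decides satisfiability of 3-CNF formulas with $m$ clauses in time $O(2^{\epsilon m})$.
- *Gap-ETH* [16], [17] states the same for distinguishing satisfiable formulas from those in which every assignment violates at least $\epsilon m$ clauses.

**Definition 2.1:** An instance of $\mathrm{Gap}(f)$ is a graph on $n$ vertices and an integer $2\le K\le n$. In a *yes* instance, the graph contains a $K$-clique. In a *no* instance, every $K$ vertices span at most $n^{-f(n)}\binom K2$ edges.

**Fact 2.2 (Manurangsi [13]):**

1) Under Gap-ETH, $\mathrm{Gap}(f)$ has no polynomial-time algorithm for any $f$ with $f(n)\to0$.
2) There is a constant $c>0$ such that, under ETH, $\mathrm{Gap}(f)$ has no polynomial-time algorithm for $f(n)=(\ln\ln n)^{-c}$.

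Both statements are proved by reductions from satisfiability, so the randomized hypotheses exclude randomized algorithms.

### B. Formulation of Sparse Cross-Correlation Features

Let $C=\mathbb E[xy^T]\in\mathbb R^{M\times N}$. For weight matrices $U\in\mathbb R^{M\times r}$ and $V\in\mathbb R^{N\times r}$ with $\det(U^TCV)>0$, the NQC of [1] can be written as
$$J_{\rm NQC}(U,V)=-\ln\det(U^TCV)+\tfrac12\left(\|U\|_F^2+\|V\|_F^2\right).\tag{1}$$
We say that $(U,V)$ has *support* $(\mathcal I,\mathcal J)$ if the rows of $U$ outside $\mathcal I$ and the rows of $V$ outside $\mathcal J$ vanish. The *volume* of a support is $\mathrm{vol}_r(C[\mathcal I,\mathcal J])$.

**Fact 2.3 (cf. [1, (D.3)]):** On a support of positive volume, the minimum of (1) is $r-\ln\mathrm{vol}_r(C[\mathcal I,\mathcal J])$. It is attained by the $r$ leading singular vector pairs of $C[\mathcal I,\mathcal J]$, extended by zeros.

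*Proof:* Apply Property 2.2 to $U^TCV$. Then apply $t^2/2-\ln t\ge1/2$ to each singular value of $U$ and of $V$. The singular vectors give equality. $\blacksquare$

Fix $1\le r\le s\le\min(M,N)$. Minimizing the NQC with at most $s$ inputs per network therefore amounts to finding
$$\mathrm{OPT}=\max_{|\mathcal I|,|\mathcal J|\le s}\mathrm{vol}_r(C[\mathcal I,\mathcal J]).\tag{2}$$
For $s=r$, this is the largest absolute value of an $r\times r$ subdeterminant.

**Definition 2.2:** An algorithm has *ratio* $\rho$ if it returns a support with $|\mathcal I|,|\mathcal J|\le s$ and volume at least $\rho^{-r}\,\mathrm{OPT}$. A randomized algorithm must do so with probability at least $2/3$.

Thus $\rho$ is the loss per feature, and $r\ln\rho$ bounds the excess value of the NQC.

**Remark 2.1:** The ratio does not change when $C$ is rescaled. After rescaling, every real matrix is the cross-correlation matrix of two white Gaussian streams.

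## III. LANDSCAPE OF THE SPARSE NONQUADRATIC CRITERION

In Sections III and IV we assume $\mathrm{rank}(C)\ge r$, since otherwise $\mathrm{OPT}=0$. By appending zero rows and columns, we also assume $M,N\ge3s$. Put $b=\lceil s/r\rceil$.

We give each network twice as many inputs as it will finally keep. Consider a support of positive volume with $|\mathcal I|=|\mathcal J|=2s$. Let $(U,V)$ be the minimizer in Fact 2.3, and write
$$\Lambda=U^TCV=\mathrm{diag}(\lambda_1,\ldots,\lambda_r),\qquad\lambda_1\ge\cdots\ge\lambda_r>0.$$
The volume of the support is $\det\Lambda$. Define
$$L=CV\Lambda^{-1},\qquad R=C^TU\Lambda^{-1},\qquad E=C-L\Lambda R^T.\tag{3}$$
The gradient of (1) is $(U-L,\,V-R)$, so $L$ and $R$ are the two driving terms of the batch rule in [1]. The residual $E$ is the cross-correlation that the current outputs do not explain.

**Definition 3.1:** The *candidates* of $(\mathcal I,\mathcal J)$ are the following $M+2$ supports, with ties broken arbitrarily.

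1) $(\mathcal I\cup\mathcal I_0,\mathcal J)$, where $\mathcal I_0$ indexes the $b$ rows of $L$ of largest norm outside $\mathcal I$.
2) $(\mathcal I,\mathcal J\cup\mathcal J_0)$, where $\mathcal J_0$ indexes the $b$ rows of $R$ of largest norm outside $\mathcal J$.
3) $(\mathcal I\cup\{i\},\mathcal J\cup\mathcal J_i)$ for $i=1,\ldots,M$, where $\mathcal J_i$ indexes the $b$ entries of largest magnitude in row $i$ of $E$.

For $\kappa\ge1$, the support is *$\kappa$-stable* if no candidate has volume greater than $\kappa\det\Lambda$.

**Lemma 3.1:** At a $\kappa$-stable support, all index sets $\mathcal I',\mathcal J'$ of size at most $s$ satisfy
$$\|L[\mathcal I']\|_F^2\le\kappa^2r,\qquad\|R[\mathcal J']\|_F^2\le\kappa^2r,\qquad\|E[\mathcal I',\mathcal J']\|_F\le\kappa^2\lambda_r\sqrt{rs}.\tag{4}$$

*Proof:* See Appendix A.

These local conditions control the global optimum.

**Theorem 3.1:** At every $\kappa$-stable support,
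$$\mathrm{OPT}\le(2\kappa^2\sqrt s)^r\det\Lambda.\tag{5}$$

*Proof:* See Appendix A.

**Remark 3.1:** Without sparsity, the NQC has no spurious local minima [1]. With sparsity, a stable support may be suboptimal, but by at most $\frac r2\ln s+O(r)$ in the value of the criterion for fixed $\kappa$. Section VI shows that this is sharp, and that ordinary exchange search without spare inputs can lose twice as much.

**Remark 3.2:** The quantity $\mathrm{vol}_r$ of an enlarged submatrix is the projective volume of Osinsky and Zamarashkin [18], who used it to bound the entrywise error of cross approximations. Here it is used to bound the best submatrix of the prescribed size.

## IV. GROW-AND-PRUNE LEARNING ALGORITHM

### A. Pruning

To *prune a row*, compute the minimizer $(U,V)$ of Fact 2.3 on the current support, and delete from $\mathcal I$ the index whose row of $U$ has the smallest norm. Columns are pruned in the same way, using $V$. Backward deletion is classical in subset selection [19].

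**Lemma 4.1:** If $|\mathcal I|=m>r$, pruning a row multiplies the volume by at least $(1-r/m)^{1/2}$. The same holds for columns.

*Proof:* The deleted row $u^T$ satisfies $\|u\|^2\le r/m$, because $\|U\|_F^2=r$. Let $\mathcal I^-$ be the remaining set. Then $C[\mathcal I^-,\mathcal J]\,V[\mathcal J]=U[\mathcal I^-]\Lambda$. By Property 2.2, the new volume is at least
$$\det(I-uu^T)^{1/2}\det\Lambda=(1-\|u\|^2)^{1/2}\det\Lambda.\qquad\blacksquare$$

Consequently, pruning one side from $m$ indices to $m'\ge r$ multiplies the volume by at least
$$\left[\binom{m'}r\Big/\binom mr\right]^{1/2}.\tag{6}$$

### B. Implementation

*Initialization:* Start with all inputs, and prune each side to $2s$ indices.

*Update:* Compute (3). If some candidate has volume greater than $8\det\Lambda$, adopt it and prune each side back to $2s$ indices. Repeat until there is no such candidate.

*Output:* Prune each side to $s$ indices.

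**Theorem 4.1:** For every $C$ and all $r\le s$, the algorithm stops after at most $\frac r2\log_2(MN)$ updates and has ratio $512\sqrt s$. It uses polynomially many arithmetic operations and SVDs.

*Proof:* By (6), the initial volume is at least $(MN)^{-r/2}\mathrm{vol}_r(C)$. By Property 2.1, no volume exceeds $\mathrm{vol}_r(C)$.

An update deletes at most $2b$ indices, each from a side of size greater than $2s$. We have $1-x\ge4^{-x}$ on $[0,1/2]$, and $rb\le2s$. Hence the deletions multiply the volume by at least
$$\left(1-\frac r{2s}\right)^b\ge4^{-rb/(2s)}\ge\frac14.$$
Each update therefore more than doubles the volume, which bounds the number of updates.

When the updates stop, the support is $8$-stable. By Theorem 3.1, its volume is at least $(128\sqrt s)^{-r}\,\mathrm{OPT}$. By (6), the output step divides this volume by at most
$$\binom{2s}r\Big/\binom sr=\prod_{j=0}^{r-1}\Big(2+\frac j{s-j}\Big)\le\binom{2r}r\le4^r.\qquad\blacksquare$$

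For subdeterminants, exact SVDs are unnecessary.

**Corollary 4.1:** The largest $r\times r$ subdeterminant of a rational matrix, in absolute value, can be approximated within a factor $(700\sqrt r)^r$ in deterministic polynomial time in the bit model.

*Proof:* See Appendix B.

## V. GLOBAL OPTIMALITY ANALYSIS

Theorem 4.1 leaves two questions.

1) Can another efficient method, such as a convex relaxation or a wider local search, improve the order $\sqrt s$?
2) Does it help to allow a running time that grows arbitrarily fast with $s$?

**Theorem 5.1:** Let $r=r(s)$ be any polynomial-time computable function with $1\le r(s)\le s$. The following statements hold even for randomized algorithms and for matrices with entries in $\{0,\pm1\}$.

1) Under Gap-ETH, no algorithm with running time $\tau(s)(MN)^{O(1)}$ has ratio $\rho(s)=o(\sqrt s)$. Here $\tau$ and $\rho$ are arbitrary computable, rational-valued functions.
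2) There is an absolute constant $c'$ such that, under ETH, no polynomial-time algorithm has ratio $\sqrt s/(\ln\ln s)^{c'}$ for all large $s$.

*Proof:* See Appendix D.

The proof compares a full $s\times s$ block with blocks that have only about $s$ nonzero entries. Fact 2.2 does not directly supply so large a gap. The next lemma produces it.

**Lemma 5.1 (Sampling):** Let $\ell\ge1$, $k\ge2$, and $n$ be integers with
$$n\ge(k+1)^{4\ell(\ell+1)},\tag{7}$$
and put $z=n^{1/\ell}$. Let $K$ be an integer with $z\le K\le n$. Let $G$ be a graph on $n$ vertices in which every $K$ vertices span at most $z^{-4}\binom K2$ edges. Form $\Omega$ by keeping each vertex independently with probability $k/K$.

Then, with probability at least $0.9$, every $X\subseteq\Omega$ with $|X|\le k$ spans at most $256\,\ell^3|X|$ edges.

*Proof:* See Appendix C.

The coefficient $256\,\ell^3$ depends on neither $k$ nor $n$. A $K$-clique, in contrast, leaves a clique of about $k$ vertices in the sample.

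Taking $s=r$ in Theorem 5.1 and using Corollary 4.1 gives the following.

**Corollary 5.1:** The largest $r\times r$ subdeterminant can be approximated in polynomial time within $(O(r))^{r/2}$. Under Gap-ETH, it cannot be approximated in polynomial time within $(o(r))^{r/2}$. Under ETH, it cannot be approximated in polynomial time within $r^{(1/2-\epsilon)r}$ for any $\epsilon>0$. In particular, under ETH, the $2^{O(r)}$ guarantee of [8] does not extend to general matrices.

**Remark 5.1:** Anari and Vuong [20] approximate the largest $j\times j$ principal minor of a matrix $B$ with $B+B^T\succeq0$ within $j^{O(j)}$. This is the problem of finding the most likely set in a nonsymmetric determinantal point process. Take
$$B=\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},\qquad j=2r.$$
The nonzero principal minors of order $j$ are the squares of the nonzero $r\times r$ minors of $C$. Hence a factor $j^{\Omega(j)}$ is necessary under ETH.

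**Remark 5.2:** Chalermsook et al. [21] sampled Manurangsi's graphs to remove complete bipartite subgraphs. Under Gap-ETH, they obtained a parameterized hardness factor $k^{o(1)}$ for the densest $k$-subgraph problem. Factors $o(k)$ were later excluded under a strengthened planted clique hypothesis [22]. Lemma 5.1 supplies a gap of that strength from Gap-ETH. Its proof borrows two ideas. One is the use of small vertex sets to index containers, due to Kleitman and Winston [23]. The other is conditioning on a few vertices of a high-degree graph to control correlations, as in Brandão and Harrow [24].

## VI. EXAMPLES

We give two examples, both evaluated exactly. In each, $r$ is a power of two and $H$ is an $r\times r$ Hadamard matrix.

**Example 1 (Ordinary exchange search):** Let $s=r$, fix an integer $1\le t<r$, and put
$$X=\begin{bmatrix}I\\H/\sqrt t\end{bmatrix},\qquad C=XX^T.$$
Every $r\times r$ minor of $C$ equals $\det X[\mathcal I]\det X[\mathcal J]$, and the leading minor is $1$. Exchanging $j\le t$ of its rows gives a factor that is a $j\times j$ minor of $H/\sqrt t$, of magnitude at most $(j/t)^{j/2}\le1$. The same holds for columns.

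The leading block is therefore locally optimal under exchanges of up to $t$ rows and $t$ columns. Yet the trailing block has determinant $(r/t)^r$. Local optimality under bounded exchanges, as used in [9], thus cannot guarantee a ratio of smaller order than $r$. In contrast, $C$ has rank $r$, so $E=0$ in (3). By (4) and Properties 2.2 and 2.3, every $8$-stable support has volume at least $64^{-r}\,\mathrm{OPT}$.

**Example 2 (Sharpness of Theorem 3.1):** Let $s=rb$, let $\mathbf 1$ be the all-ones vector of length $b$, and put
$$C=\mathrm{diag}\big(I_{2s},\ b^{-1/2}H\otimes\mathbf 1\mathbf 1^T\big).$$
The first block has volume $1$. Any of its candidates meets the second block in at most one row and $b$ columns, so it has spectral norm $1$. The first block is therefore $1$-stable. The second block has $r$ singular values equal to $\sqrt s$, so $\mathrm{OPT}\ge(\sqrt s)^r$.

## VII. CONCLUSION

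The NQC remains a useful criterion when each network is limited to $s$ inputs. With spare inputs and simple growth and pruning rules, it loses a factor $O(\sqrt s)$ per feature, after a number of updates bounded independently of the singular values. Under Gap-ETH, no efficient method improves this order for any number of features. Under ETH, the order is optimal up to a power of $\ln\ln s$.

The numerical constants have not been optimized. The hard matrices have dimensions superpolynomial in $s$, so the best ratio as a function of $M$ and $N$ is not determined here.

## APPENDIX A
## PROOFS OF LEMMA 3.1 AND THEOREM 3.1

*Bounds on $L$ and $R$.* Since $U$ and $V$ are singular vectors of $C[\mathcal I,\mathcal J]$, we have $L[\mathcal I]=U[\mathcal I]$, and this matrix has orthonormal columns. Multiplying the submatrix of the first candidate by $V[\mathcal J]$ gives $L[\mathcal I\cup\mathcal I_0]\Lambda$. By Property 2.2 and stability,
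$$\kappa^2\ge\det\big(I+L[\mathcal I_0]^TL[\mathcal I_0]\big)\ge1+\|L[\mathcal I_0]\|_F^2.$$
The set $\mathcal I'\setminus\mathcal I$ splits into at most $r$ sets of size at most $b$. By the choice of $\mathcal I_0$, each contributes at most $\kappa^2-1$ to $\|L[\mathcal I']\|_F^2$. The rows in $\mathcal I$ contribute at most $r$ in total. Hence $\|L[\mathcal I']\|_F^2\le\kappa^2r$. The second candidate gives the bound on $R$ in the same way.

*Bound on $E$.* Fix $i$, and let $B=C[\mathcal I\cup\{i\},\mathcal J\cup\mathcal J_i]$. By Property 2.1, $\sigma_j(B)/\lambda_j\ge1$ for $j\le r$. By stability, the product of these $r$ ratios is at most $\kappa$. Thus $\sigma_{r+1}(B)\le\sigma_r(B)\le\kappa\lambda_r$, and
$$\mathrm{vol}_{r+1}(B)\le\kappa^2\lambda_r\det\Lambda.\tag{A.1}$$

Choose a unit vector $v$ supported on $\mathcal J_i$ such that $e_i^TEv=\|E[\{i\},\mathcal J_i]\|_F$. Since $E=C-CV\Lambda^{-1}U^TC$, the Schur complement formula gives
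$$\det\big([U\ \ e_i]^T\,C\,[V\ \ v]\big)=(e_i^TEv)\det\Lambda.\tag{A.2}$$
The two bordered matrices have unit columns, supported on the rows and on the columns of $B$, respectively. By Property 2.2, (A.2) is at most $\mathrm{vol}_{r+1}(B)$. Therefore
$$\|E[\{i\},\mathcal J_i]\|_F\le\kappa^2\lambda_r.$$
Split $\mathcal J'$ into at most $r$ sets of size at most $b$. By the choice of $\mathcal J_i$, we get $\|E[\{i\},\mathcal J']\|_F^2\le r\kappa^4\lambda_r^2$. Summing over $i\in\mathcal I'$ proves Lemma 3.1. $\blacksquare$

*Proof of Theorem 3.1.* Let $(\mathcal I',\mathcal J')$ attain (2). Let $P$ and $Q$ contain the $r$ leading left and right singular vectors of $C[\mathcal I',\mathcal J']$.

By (4) and the Cauchy–Schwarz inequality, the singular values of the $r\times r$ matrix $P^TE[\mathcal I',\mathcal J']Q$ sum to at most $\kappa^2r\sqrt s\,\lambda_r$. Splitting its SVD evenly between two factors gives $r\times r$ matrices $X,Y$ with
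$$P^TE[\mathcal I',\mathcal J']Q=\sqrt s\,\lambda_rXY^T,\qquad\|X\|_F^2=\|Y\|_F^2\le\kappa^2r.$$
By (3), we have $P^TC[\mathcal I',\mathcal J']Q=F_1DF_2^T$, where
$$F_1=\big[P^TL[\mathcal I']\ \ X\big],\qquad F_2=\big[Q^TR[\mathcal J']\ \ Y\big],\qquad D=\mathrm{diag}(\Lambda,\sqrt s\,\lambda_rI).$$
By (4), $\|F_1\|_F^2$ and $\|F_2\|_F^2$ are at most $2\kappa^2r$. Property 2.3 then gives
$$\mathrm{vol}_r(F_1)\,\mathrm{vol}_r(F_2)\le(2\kappa^2)^r.$$
The diagonal of $D$ is entrywise at most that of $\sqrt s\,\mathrm{diag}(\Lambda,\lambda_rI)$, so $\mathrm{vol}_r(D)\le s^{r/2}\det\Lambda$. Since $\mathrm{OPT}=\mathrm{vol}_r(F_1DF_2^T)$, Property 2.2 yields (5). $\blacksquare$

## APPENDIX B
## PROOF OF COROLLARY 4.1

For $s=r$ we have $b=1$, so each candidate adds at most one row and one column. Modify the algorithm so that it tests all such additions, and so that each pruning step deletes the row or column that leaves the largest volume. The algorithm then needs only volumes.

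Squared singular values are roots of a rational characteristic polynomial. A volume can therefore be computed in polynomial time to relative error $\delta=1/(100(M+N))$, with zero detected by a rank computation.

With these approximate values, each deletion retains at least a fraction $1-2\delta$ of the bound in Lemma 4.1. A sequence of at most $M+N$ deletions retains at least a fraction $0.98$. An accepted addition multiplies the true volume by at least $8\cdot0.98$. Each update thus multiplies it by at least $8(0.98)^2/4>1.9$, and there are $O(r\log(MN))$ updates.

At termination the support is $9$-stable. By Theorem 3.1 and the bound on the output step, the approximation factor is at most
$$(162\sqrt r)^r\,4^r/0.98\le(700\sqrt r)^r.\qquad\blacksquare$$

## APPENDIX C
## PROOF OF LEMMA 5.1

Put $d=256\,\ell^3$ and $p=k/K$. Condition (7) says that
$$z^{1/2}\ge(k+1)^{2\ell+2}\ge81.\tag{C.1}$$
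In particular, $k\le z\le K$.

Call a nonempty vertex set *dense* if it has at most $k$ vertices and induces a subgraph of minimum degree at least $d$. Fix an ordering of the dense sets. Let $S$ be the first dense set contained in $\Omega$, and let $S=\emptyset$ if there is none.

It suffices to prove $\Pr(S\ne\emptyset)\le0.1$. Indeed, if $S=\emptyset$, then any $X\subseteq\Omega$ with $|X|\le k$ can be emptied by repeatedly deleting a vertex of degree less than $d$.

*Step 1: Containers.* For a vertex set $T$ and a vertex $u$, define
$$q(T)=\Pr(T\subseteq S),\qquad q(u\mid T)=q(T\cup\{u\})/q(T),$$
with $q(u\mid T)=0$ if $q(T)=0$. Since $|S|\le k$, we have $\sum_uq(u\mid T)\le k$. Put
$$\Gamma(T)=\{u:\ q(u\mid T)\ge z/K\},\qquad\bar\Gamma(T)=\bigcup_{T'\subseteq T,\ |T'|\le2\ell}\Gamma(T').$$
These sets depend only on the distribution of $S$, so they are not random.

We have $|\Gamma(T)|\le kK/z$. A set of at most $k$ elements has at most $(k+1)^{2\ell}$ subsets of size at most $2\ell$. Hence, for $|T|\le k$, (C.1) gives
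$$p\,|\bar\Gamma(T)|\le k^2(k+1)^{2\ell}/z\le z^{-1/2}.\tag{C.2}$$

*Step 2: Three likely events.*

**Event 1:** Every vertex set $T$ with $|T|\le k$ satisfies $|\Omega\cap\bar\Gamma(T)|<4\ell(|T|+1)$.

For a fixed set $Y$ and a positive integer $w$, a union bound gives $\Pr(|\Omega\cap Y|\ge w)\le(p|Y|)^w$. By (C.2) and $z^\ell=n$, Event 1 fails with probability at most
$$\sum_{j\ge0}n^jz^{-2\ell(j+1)}=\sum_{j\ge0}n^{-j-2}\le2/n^2.$$

**Event 2:** Every $u\in S$ satisfies $q(u\mid\emptyset)\ge n^{-2}$.

Since $q(u\mid\emptyset)=\Pr(u\in S)$, Event 2 fails with probability at most $1/n$.

**Event 3:** For every $T\subseteq S$ with $|T|\le2\ell$, and all adjacent $u,v\in S\setminus\Gamma(T)$,
$$q(u\mid T\cup\{v\})\ge z\,q(u\mid T).\tag{C.3}$$

A fixed triple $(T,u,v)$ lies in $S$ with probability $q(T)\,q(v\mid T)\,q(u\mid T\cup\{v\})$. Sum this over the triples with $u,v\notin\Gamma(T)$ adjacent that violate (C.3). The failure probability of Event 3 is then at most
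$$z\sum_{|T|\le2\ell}q(T)\sum_{\substack{u\sim v\\u,v\notin\Gamma(T)}}q(u\mid T)\,q(v\mid T),\tag{C.4}$$
where the inner sum runs over ordered adjacent pairs.

To bound the inner sum, put $a_u=(K/z)\,q(u\mid T)$ for $u\notin\Gamma(T)$, and $a_u=0$ otherwise. Then $a\in[0,1]^n$ and $\sum_ua_u\le Kk/z\le K$. Thus $a$ is a convex combination of indicator vectors of sets of size at most $K$.

The union of two such sets lies in a set of some size $j$ with $K\le j\le2K$. Averaging over the $K$-subsets of that set shows that it spans at most $z^{-4}\binom j2\le2K^2z^{-4}$ edges. By bilinearity,
$$\sum_{u\sim v}a_ua_v\le4K^2z^{-4}.$$
The inner sum in (C.4) is therefore at most $4z^{-2}$.

The sum $\sum_{|T|\le2\ell}q(T)$ is the expected number of subsets of $S$ of size at most $2\ell$. It is at most $(k+1)^{2\ell}\le z^{1/2}$. Hence (C.4) is at most $4z^{-1/2}\le4/81$.

Since $n\ge3^8$, all three events hold together with probability greater than $0.9$. We now fix an outcome in which they hold, suppose that $S\ne\emptyset$, and derive a contradiction.

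*Step 3: If $u\in S$ has at least $8\ell^2$ neighbors in a set $T\subseteq S$, then $u\in\bar\Gamma(T)$.*

Suppose that $u\notin\bar\Gamma(T)$. Starting from $T_0=\emptyset$, we construct sets $T_j\subseteq T$ with $|T_j|\le j$, for $j\le2\ell$.

Let $j<2\ell$. By Event 1, fewer than $4\ell(j+1)\le8\ell^2$ vertices of $S$ belong to $\Gamma(T_j)$. So $u$ has a neighbor $v\in T\setminus\Gamma(T_j)$. Put $T_{j+1}=T_j\cup\{v\}$. Since $u\notin\Gamma(T_j)$, Event 3 gives
$$q(u\mid T_{j+1})\ge z\,q(u\mid T_j).$$
By Event 2, after $2\ell$ steps,
$$q(u\mid T_{2\ell})\ge z^{2\ell}n^{-2}=1\ge z/K.$$
Thus $u\in\Gamma(T_{2\ell})\subseteq\bar\Gamma(T)$, contrary to the supposition.

*Step 4: Some container holds too much of $S$.*

Choose $T\subseteq S$ by keeping each vertex independently with probability $1/(16\ell)$. For $u\in S$, the number of its neighbors in $T$ is binomial, with mean $\mu\ge d/(16\ell)=16\ell^2$. By Chebyshev's inequality, this number is below $\mu/2$ with probability at most $4/\mu\le1/4$. Step 3 now gives
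$$\mathbb E_T\big[\,|S\cap\bar\Gamma(T)|-4\ell|T|\,\big]\ge\tfrac34|S|-\tfrac14|S|\ge d/2\ge4\ell.$$
Some $T\subseteq S$ therefore has $|\Omega\cap\bar\Gamma(T)|\ge4\ell(|T|+1)$. This contradicts Event 1 and proves Lemma 5.1. $\blacksquare$

## APPENDIX D
## PROOF OF THEOREM 5.1

*The reduction.* Let $\ell$ and $s$ be such that (7) holds with $k=200s^2$. Suppose that an algorithm, at sparsity $s$ and with $r=r(s)$, has ratio
$$\rho\le\frac{\sqrt s}{100\,\ell^{3/2}}.\tag{D.1}$$
We use it to decide an $n$-vertex instance $(G,K)$ of $\mathrm{Gap}(4/\ell)$.

Put $z=n^{1/\ell}$. If $K<z$, then $z^{-4}\binom K2<1$. A no instance then has no edges and is recognized at once. Assume from now on that $K\ge z$.

Sample $\Omega$ as in Lemma 5.1. Independently and uniformly, declare each $u\in\Omega$ a row or a column, and give it a color $\chi(u)\in\{1,\ldots,r\}$. With $H_r$ from Fact 2.1, define, for a row $u$ and a column $v$,
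$$C_{uv}=\begin{cases}(H_r)_{\chi(u)\chi(v)},&u\text{ and }v\text{ adjacent},\\0,&\text{otherwise.}\end{cases}$$
Append $s$ zero rows and $s$ zero columns. Run the algorithm three times. Answer yes if some returned submatrix has more than $512\,\ell^3s$ nonzero entries.

*No instances.* A submatrix with at most $s$ rows and $s$ columns involves at most $2s\le k$ vertices of $\Omega$. Its nonzero entries correspond to distinct edges among them. By Lemma 5.1, with probability at least $0.9$, every such submatrix has at most $512\,\ell^3s$ nonzero entries. The answer is then no.

*Yes instances.* Fix a $K$-clique. For each of the $2r$ combinations of side and color, the number of sampled clique vertices of that kind is binomial with mean $\mu=100s^2/r$. By Chebyshev's inequality, all these numbers are at least $\mu/2\ge s$, except with probability at most $2r\cdot4/\mu\le0.08$.

In that case $C$ contains the submatrix $H_r\otimes\mathbf 1\mathbf 1^T$, where $\mathbf 1$ has length $\lfloor s/r\rfloor\ge s/(2r)$. Hence
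$$\mathrm{OPT}\ge\lfloor s/r\rfloor^r\,|\det H_r|\ge\Big(\frac s{4\sqrt r}\Big)^r.$$
With probability at least $26/27$, one of the three runs succeeds. By (D.1), the submatrix $B$ that it returns satisfies
$$\mathrm{vol}_r(B)^{1/r}\ge25\,\ell^{3/2}\sqrt{s/r}.$$
Property 2.3 gives $\|B\|_F^2\ge625\,\ell^3s$. Since the entries lie in $\{0,\pm1\}$, $\|B\|_F^2$ is the number of nonzero entries. The answer is therefore yes with probability at least $0.92\cdot26/27>2/3$.

*Proof of part 1.* Suppose that $\rho(s)=o(\sqrt s)$. For each $\ell$, let $s_\ell$ be the least $s$ for which $\rho(s)$ satisfies (D.1). This number exists and is computable.

On an input with $n$ vertices, spend $n$ steps computing $s_1,\tau(s_1),s_2,\tau(s_2),\ldots$. Let $\ell(n)$ be the largest completed index $\ell$ such that $\tau(s_\ell)\le n$ and (7) holds with $k=200s_\ell^2$. Every fixed $\ell$ qualifies for all large $n$, so $\ell(n)\to\infty$. The finitely many sizes for which no index qualifies are handled by exhaustive search.

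The reduction, with $\ell=\ell(n)$ and $s=s_{\ell(n)}$, decides $\mathrm{Gap}(4/\ell(n))$ in randomized polynomial time. This contradicts part 1 of Fact 2.2.

*Proof of part 2.* Let $c$ be the constant in Fact 2.2, and put
$$c'=2c,\qquad\ell=\lceil4(\ln\ln n)^c\rceil,\qquad s=\big\lceil e^{\sqrt{\ln n}}\big\rceil.$$
For large $n$, condition (7) holds with $k=200s^2$. Also $\ln\ln s\ge\frac12\ln\ln n$, so $(\ln\ln s)^{c'}\ge100\,\ell^{3/2}$ for large $n$. The ratio $\sqrt s/(\ln\ln s)^{c'}$ therefore satisfies (D.1).

Since $4/\ell\le(\ln\ln n)^{-c}$, every no instance in part 2 of Fact 2.2 is a no instance of $\mathrm{Gap}(4/\ell)$. The reduction decides that problem in randomized polynomial time, which contradicts ETH. $\blacksquare$
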